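# What is a Gaussian channel on several copies, and how can it transform a covariance matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel that preserves Gaussian states acts affinely on covariance matrices. We ask what happens when the channel receives finitely many copies of an unknown Gaussian state and must still return an exactly Gaussian state. The output covariance is then a function of the input covariance alone, but this function can be nonlinear. For any finite numbers of input and output modes, we determine the closure of the set of these functions under pointwise convergence. It consists of the maps that extend holomorphically to complex covariance matrices and preserve one explicit linear matrix inequality. Every such map is implemented exactly, with finitely many copies, after an explicit regularization that is arbitrarily small on compact sets. An example shows that the regularization cannot always be omitted. We also settle the many-copy form of a question of Parthasarathy: a map $S\mapsto X^TSX+Y$ that cannot be implemented with one copy cannot be implemented with any finite number of copies.

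## 1. Introduction

A quantum channel that sends Gaussian states to Gaussian states must transform covariance matrices by a rule $S\mapsto X^TSX+Y$, where
$$Y+i(J-X^TJX)\geq 0. \tag{1.1}$$
This was shown in [DMGH15, Pol22]. Devendra, John and Sumesh [DJS25] made it part of a single theorem identifying the usual definitions of a Gaussian channel. They deduced a negative answer to a question of Parthasarathy [Par15]: some maps $S\mapsto X^TSX+Y$ preserve the set of covariance matrices and yet are induced by no channel.

These results concern one copy of the input, and they fail for several. Send three copies of a one-mode Gaussian state with covariance $S$ through an interferometer, and keep the mode $3^{-1/2}\sum_j e^{2\pi ij/3}a_j$. Whatever the input mean, this mode is in the thermal state with covariance $\nu I$, where $\nu=\frac12\operatorname{tr}S$. Count its photons, and on finding $r$ of them prepare the number state $|\lfloor r/2\rfloor\rangle$. This turns a geometric distribution with ratio $q=(\nu-1)/(\nu+1)$ into one with ratio $q^2$. The output is therefore exactly Gaussian, with covariance
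$$F(S)=\tfrac12(\nu+\nu^{-1})I. \tag{1.2}$$

Which maps $F$ arise when an arbitrary channel acts on finitely many copies and always returns a Gaussian state? We answer this up to closure. As in Parthasarathy's question, the output mean is left free. For covariance matrices $S_1,S_2$ and a complex symmetric matrix $Z$ with $\operatorname{Re}Z>0$, put $S_\pm=\frac12(S_2\pm S_1)$ and
$$\mathbb M(S_1,Z,S_2)=\begin{bmatrix}S_+-\operatorname{Re}Z&S_-&\operatorname{Im}Z\\ S_-&S_+&J\\ \operatorname{Im}Z&-J&\operatorname{Re}Z\end{bmatrix}. \tag{1.3}$$
Our main result, Theorem 4.5, says that $F$ is a pointwise limit of such maps if and only if it extends to a holomorphic map between the half-spaces $\{\operatorname{Re}Z>0\}$ and
$$\mathbb M(S_1,Z,S_2)\geq0\quad\Longrightarrow\quad \mathbb M\big(F(S_1),F(Z),F(S_2)\big)\geq 0 .$$
This is the nonlinear counterpart of (1.1), to which it reduces for $F(S)=X^TSX+Y$.

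Nonlinear maps of covariance matrices have appeared before. Gaussian operations conditioned on a measurement act by Schur complements [GC02, Fiu02], and are made deterministic in [GC02] when the input covariance is known. Gaussification protocols produce Gaussian states after postselection, in a limit of many copies [CE12]. Recent work on copies of an unknown Gaussian state treats tomography, random purification and approximate cloning [CFG+26, HLVG26]. One-copy Gaussian channels are described as linear fractional maps of a Siegel disc in [PM26]. Our question is a Gaussian relative of the Bernoulli factory problem [KO94], and we know of no earlier classification for it.

The necessity of our condition comes from $2$-positivity. For sufficiency we must recover complete positivity from this two-point condition by increasing the number of copies. The idea is that of Quillen [Qui68] and of Catlin and D'Angelo [CD99]: high powers of a Hermitian kernel satisfying a strong Cauchy–Schwarz inequality are positive. Their theorems concern compact manifolds. Our parameter space is noncompact and only one factor of our kernel is raised to a power, so we prove a version with the required uniformity.

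Section 2 collects the facts we use about Gaussian operators. Section 3 proves holomorphy and gives an exact criterion for each fixed number of centered copies. Section 4 proves the main theorem, whose key step is Proposition 4.4, and shows that the closure is needed. Section 5 returns to Parthasarathy's question. The positivity theorem for kernels is proved in the Appendix.

## 2. Preliminaries

We follow the conventions of [DJS25]. Let $\mathcal H_d=\Gamma(\mathbb C^d)$ be the symmetric Fock space, with exponential vectors $e(z)$ and number operator $\hat N$. Identifying $\mathbb C^d$ with $\mathbb R^{2d}$, the Weyl operators satisfy
$$W(u)W(v)=e^{-iu^TJv}W(u+v),\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
The set of covariance matrices is $\mathscr{CM}(d)=\{S\in M_{2d}(\mathbb R):S+iJ\geq0\}$. A *channel* is a trace-preserving completely positive map between spaces of trace-class operators. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A kernel $K$ is *positive* if every finite matrix $[K(p_i,p_j)]$ is positive semidefinite.

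**Lemma 2.1.** *Let $\mathcal I$ be a set, and let $K((i,a),(j,b))$ be a kernel on $\mathcal I\times\mathbb C^N$ that is entire in $(a,\bar b)$. If $K$ is positive on $\mathcal I\times\mathbb R^N$, then it is positive.*

*Proof.* Derivatives at the origin are limits of real finite differences. Hence the matrix of Taylor coefficients of $K$ is positive. Summing the Taylor series gives the claim. ∎

### 2.1. Gaussian operators

Among the complex symmetric $2d\times2d$ matrices, consider
$$\mathfrak H_d=\{Z:\operatorname{Re}Z>0\},\qquad \mathfrak D=\{v:\|v\|<1\}.$$
The Cayley transform $c(Z)=(Z-I)(Z+I)^{-1}$ maps $\mathfrak H_d$ biholomorphically onto $\mathfrak D$. The set $\mathscr{CM}(d)\subset\mathfrak H_d$ has nonempty interior among the real symmetric matrices, so a holomorphic function on $\mathfrak H_d$ is determined by its values there. If these values are real, then $f(\bar Z)=\overline{f(Z)}$. If also $\operatorname{Re}f>0$, the Schwarz lemma gives
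$$|f(Z)|\leq f(I)\,\frac{1+\|c(Z)\|}{1-\|c(Z)\|}. \tag{2.1}$$

The facts below and in Section 2.2 are standard; see [How88] and [Fol89, Chapters 4 and 5]. For $m\in\mathbb C^{2d}$ and $Z\in\mathfrak H_d$ there is a unique trace-class operator $\rho_{(m,Z)}$ with
$$\operatorname{tr}\big(\rho_{(m,Z)}W(z)\big)=\exp\big(-im^Tz-\tfrac12z^TZz\big),\qquad z\in\mathbb R^{2d}.$$
It depends holomorphically on $(m,Z)$ in trace norm. The Gaussian states are the operators with $m$ real and $Z\in\mathscr{CM}(d)$.

We abbreviate $\rho_{(0,Z)}$ to $\rho_Z$. Then $\rho_Z^\dagger=\rho_{\bar Z}$, and the nonzero multiples of the operators $\rho_Z$ form a semigroup $\mathcal G$ under multiplication. For $a,b\in\mathbb C^{2d}$ define
$$\phi_Z(a,b)=i\bar b^TJa-\tfrac12(a-\bar b)^TZ(a-\bar b).$$
The Weyl relations give
$$\operatorname{tr}\big(W(a)\rho_ZW(b)^\dagger\big)=e^{\phi_Z(a,b)}\qquad\text{for real }a,b. \tag{2.2}$$

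For $0<\varepsilon<1$ put
$$Z_\varepsilon=(Z+\varepsilon I)(I+\varepsilon Z)^{-1},\qquad t^2=\frac{1-\varepsilon}{1+\varepsilon},\qquad \tau=t^{\hat N}.$$
Then $c(Z_\varepsilon)=t^2c(Z)$. Hence all the matrices $Z_\varepsilon$ lie in one compact convex set $\mathfrak K_\varepsilon\subset\mathfrak H_d$. Moreover $\tau e(z)=e(tz)$, and $\langle e(z)|\rho_Z|e(z)\rangle$ is a constant multiple of $\exp((Jz)^Tc(Z)Jz)$. It follows that
$$\tau\rho_Z\tau\ \text{ is a nonzero multiple of }\ \rho_{Z_\varepsilon}. \tag{2.3}$$
In particular, $S\mapsto S_\varepsilon$ preserves $\mathscr{CM}(d)$.

### 2.2. Gaussian vectors

For $v\in\mathfrak D$, define $\Omega_v\in\mathcal H_{2d}=\mathcal H_d\otimes\mathcal H_d$ by $\langle\Omega_v|e(\zeta)\rangle=\exp(-\frac12\zeta^T\bar v\zeta)$ for $\zeta\in\mathbb C^{2d}$. Then
$$\langle\Omega_{v'}|\Omega_v\rangle=\det(I-v\bar v')^{-1/2}.$$
Bogoliubov unitaries permute the lines $\mathbb C\Omega_v$ transitively. They act on $v$ by maps $v\mapsto(\alpha v+\beta)(\gamma v+\omega)^{-1}$, whose coefficient matrix is complex symplectic and whose denominator is invertible on $\mathfrak D$. The operator $\tau\otimes I$ also acts by such a map, namely $v\mapsto\Lambda v\Lambda$ with $\Lambda=tI_d\oplus I_d$.

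The real linear map $T\zeta=v\bar\zeta$ is symmetric and has norm $\|v\|$. The state of $\Omega_v$ has covariance $(I+T)(I-T)^{-1}$, and
$$|\langle\Omega_v|W(\zeta)|\Omega_0\rangle|=\exp\big(-\tfrac12\operatorname{Re}\langle\zeta|(I+T)\zeta\rangle\big). \tag{2.4}$$

The number basis identifies $\Omega_v$ with a Hilbert–Schmidt operator $G_v$ on $\mathcal H_d$. The nonzero multiples of the operators $G_v$ are exactly the elements of $\mathcal G$. We define $Z(v,v')\in\mathfrak H_d$ by
$$G_vG_{v'}^\dagger=\operatorname{tr}_2|\Omega_v\rangle\langle\Omega_{v'}|=\det(I-v\bar v')^{-1/2}\rho_{Z(v,v')}. \tag{2.5}$$
This matrix is holomorphic in $(v,\bar v')$, and $Z(v',v)=\overline{Z(v,v')}$. Every centered Gaussian state has a Gaussian purification, so $Z(v,v)$ runs through all of $\mathscr{CM}(d)$.

## 3. Gaussian Channels on Several Copies

**Definition 3.1.** A channel $\Psi$ from $\mathcal H_d^{\otimes n}$ to $\mathcal H_{d'}$ is an *$n$-copy Gaussian channel* if $\Psi(\rho^{\otimes n})$ is a Gaussian state for every Gaussian state $\rho$ on $\mathcal H_d$.

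Nothing is assumed about other inputs, so $\Psi$ need not be a Gaussian channel on $nd$ modes.

**Proposition 3.2.** *Let $\Psi$ be an $n$-copy Gaussian channel. There is a holomorphic map $F:\mathfrak H_d\to\mathfrak H_{d'}$ such that $\Psi(\rho_{(m,S)}^{\otimes n})$ has covariance $F(S)$ for every Gaussian state $\rho_{(m,S)}$.*

*Proof.* For $(m,Z)\in\mathbb C^{2d}\times\mathfrak H_d$ and $z\in\mathbb R^{2d'}$, put
$$f(z)=\operatorname{tr}\big(\Psi(\rho_{(m,Z)}^{\otimes n})W(z)\big).$$
This is jointly continuous and holomorphic in $(m,Z)$, and $f(0)=1$. When $\rho_{(m,Z)}$ is a state, $f$ is Gaussian, and so
$$f(z+z')f(z-z')=f(z)^2f(z')f(-z').$$
By the identity theorem, this equation holds for all $(m,Z)$. In particular $f(2z)=f(z)^3f(-z)$. Since $f$ has no zeros near the origin, it has none at all.

Let $\ell$ be the jointly continuous logarithm of $f$ with $\ell(0)=0$. It satisfies
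$$\ell(z+z')+\ell(z-z')=2\ell(z)+\ell(z')+\ell(-z').$$
Its even part obeys the parallelogram law and its odd part obeys Jensen's equation. By continuity,
$$\ell(z)=-iw^Tz-\tfrac12z^TFz,$$
where the vector $w$ and the symmetric matrix $F$ are holomorphic in $(m,Z)$.

The characteristic function of a trace-class operator is square integrable, so $\operatorname{Re}F>0$. For real $z\ne0$, the function $m\mapsto z^TFz$ is therefore entire with positive real part. It is constant by Liouville's theorem. ∎

We call a map $F:\mathscr{CM}(d)\to\mathscr{CM}(d')$ *realizable* if it arises in this way for some $n$. The map (1.2) is one example. Here is another.

**Example 3.3.** Split the modes into two groups, the first of size $d_1$, and take $n=2d_1+2$ copies. Heterodyne the first group in each copy, with outcomes $x_j\in\mathbb R^{2d_1}$. The remaining modes of copy $j$ are left in a Gaussian state with covariance
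$$F(S)=S_{22}-S_{21}(S_{11}+I)^{-1}S_{12}.$$
Their mean is an unknown affine function of $x_j$, the same function for every $j$.

Choose measurably a real unit vector $(c_j)$ with $\sum c_j=0$ and $\sum c_jx_j=0$. Set an interferometer to combine the copies with amplitudes $c_j$. Its output is $\rho_{F(S)}$ for every outcome, so $F$ is realizable. This is the classical construction of regression residuals.

Schur complements are concave, whereas (1.2) is not. We next observe that means can be removed.

**Lemma 3.4.** *A map $F:\mathscr{CM}(d)\to\mathscr{CM}(d')$ is realizable if and only if, for some $n$, there is a channel $\Phi$ with*
$$\Phi(\rho_S^{\otimes n})=\rho_{F(S)}\qquad\text{for all }S\in\mathscr{CM}(d). \tag{3.1}$$

*Proof.* Let a real orthogonal matrix with constant first row act on the copy index. The resulting interferometer sends $\rho_{(m,S)}^{\otimes(n+1)}$ to $\rho_{(\sqrt{n+1}\,m,S)}\otimes\rho_S^{\otimes n}$; compare [KH13]. Hence (3.1) makes $F$ realizable with $n+1$ copies.

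Conversely, run a channel realizing $F$ twice. Applying the two-port version of this interferometer to the two outputs produces $\rho_{F(S)}$. ∎

The next criterion is in the spirit of the Gram matrix conditions of [CJW04]. Our inputs are mixed, so we construct a channel on purifications and then show that it does not need the purifying system.

**Theorem 3.5.** *Let $F:\mathfrak H_d\to\mathfrak H_{d'}$ be holomorphic with $F(\mathscr{CM}(d))\subseteq\mathscr{CM}(d')$, and let $n\geq1$. Then the following are equivalent:*

*(i) There is a channel $\Phi$ satisfying (3.1).*

*(ii) The following kernel on $\mathfrak D\times\mathbb C^{2d'}$ is positive:*
$$K_n\big((v,a),(v',b)\big)=\det(I-v\bar v')^{-n/2}\exp\phi_{F(Z(v,v'))}(a,b).$$

*Proof.* (i)⇒(ii). The identity theorem gives $\Phi(\rho_Z^{\otimes n})=\rho_{F(Z)}$ on $\mathfrak H_d$. For real $a,b$, equations (2.2) and (2.5) show that
$$K_n\big((v,a),(v',b)\big)=\operatorname{tr}\Big(W(a)\,\Phi\big(G_v^{\otimes n}(G_{v'}^{\otimes n})^\dagger\big)\,W(b)^\dagger\Big).$$
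This kernel is positive because $\Phi$ is completely positive. Now apply Lemma 2.1.

(ii)⇒(i). **Step 1: A channel on purifications.** Choose a Hilbert space spanned by vectors $\xi(v,a)$, with $v\in\mathfrak D$ and $a$ real, such that
$$\langle\xi(v',b)|\xi(v,a)\rangle=K_n\big((v,a),(v',b)\big).$$
By (2.2), the maps $\xi(v,a)\mapsto e^{-iz^TJa}\xi(v,z+a)$ define a strongly continuous unitary representation of the Weyl relations. By the Stone–von Neumann theorem, we may take the space to be $\mathcal H_{d'}\otimes\mathcal E$ and the representation to be $W(z)\otimes I$.

Let $\mathcal A$ be the linear span of $\{G^{\otimes n}:G\in\mathcal G\}$, and let $\mathcal V$ be its Hilbert–Schmidt closure. The map $G_v^{\otimes n}\mapsto\xi(v,0)$ preserves inner products, so it extends to an isometry $V$ on $\mathcal V$. The map $\Theta(B)=V^\dagger(B\otimes I)V$ is normal, unital and completely positive. If $G,G'\in\mathcal G$ and $GG'^\dagger=\lambda\rho_Z$, then
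$$\big\langle G'^{\otimes n}\big|\Theta(B)G^{\otimes n}\big\rangle=\lambda^n\operatorname{tr}(\rho_{F(Z)}B). \tag{3.2}$$
This holds for Weyl operators $B$ by construction, and for all bounded $B$ by normality.

**Step 2: Removing the purifying system.** The right side of (3.2) depends only on $GG'^\dagger$. For $H\in\mathcal G$ we have $(GH)G'^\dagger=G(G'H^\dagger)^\dagger$. Hence $\Theta(B)$ commutes with right multiplication by every element of $\mathcal A$.

The space $\mathcal A$ is a $*$-algebra of Hilbert–Schmidt operators containing the injective positive operator $\rho_{2I}^{\otimes n}$. It is therefore a Hilbert algebra, and left multiplication is a faithful normal representation $\pi$ of $\mathcal A''$ on $\mathcal V$. The commutation theorem [Dix81, Part I, Chapter 5] says that the commutant of the right multiplications is the von Neumann algebra generated by the left multiplications. Here that algebra is $\pi(\mathcal A'')$.

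Consequently $\pi^{-1}\circ\Theta$ is a normal unital completely positive map into the bounded operators on $\mathcal H_d^{\otimes n}$. Let $\Phi$ be its predual. Taking $G=G'=G_v$ in (3.2) gives (3.1). ∎

## 4. Characterization of the Covariance Maps

**Definition 4.1.** Let $S_1,S_2\in\mathscr{CM}(d)$ and $Z\in\mathfrak H_d$. The triple $(S_1,Z,S_2)$ is *compatible* if the matrix $\mathbb M(S_1,Z,S_2)$ in (1.3) is positive semidefinite.

A map $F:\mathscr{CM}(d)\to\mathscr{CM}(d')$ is *admissible* if it extends to a holomorphic map $\mathfrak H_d\to\mathfrak H_{d'}$ that sends compatible triples to compatible triples.

For $k,h,s\in\mathbb R^{2d}$, the quadratic form of $\mathbb M$ is
$$\mathcal Q(k,h,s)=k^T(S_+-\operatorname{Re}Z)k+2k^TS_-h+2k^T(\operatorname{Im}Z)s+h^TS_+h+2h^TJs+s^T(\operatorname{Re}Z)s.$$
Let $a,b\in\mathbb C^{2d}$, and set $k=\operatorname{Im}(a+b)$ and $s+ih=b-a$. Then $a-\bar b=i(k+is)$, and expansion gives
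$$\phi_{S_1}(a,a)+\phi_{S_2}(b,b)-2\operatorname{Re}\phi_Z(a,b)=\mathcal Q(k,h,s). \tag{4.1}$$

The first lemma gives the operator meaning of compatibility. Call $(S_1,Z,S_2)$ *dominated* if, for some $\lambda>0$,
$$\begin{bmatrix}\rho_{S_1}&\lambda\rho_Z\\ \lambda\rho_Z^\dagger&\rho_{S_2}\end{bmatrix}\geq0. \tag{4.2}$$

**Lemma 4.2.** *Every dominated triple is compatible. If $(S_1,Z,S_2)$ is compatible, then $(S_1+\eta I,Z+\eta I,S_2+\eta I)$ is dominated for every $\eta>0$.*

*Proof.* Write $[\sigma_{ij}]$ for the block operator in (4.2). The kernel $\operatorname{tr}(W(a)\sigma_{ij}W(b)^\dagger)$ is positive on $\{1,2\}\times\mathbb R^{2d}$. By (2.2) and Lemma 2.1, its extension to complex $a,b$ is positive. Its $2\times2$ minors and (4.1) give $\lambda^2\leq e^{\mathcal Q(k,h,s)}$ for all $k,h,s$. A quadratic form that is bounded below is nonnegative.

For the second assertion, denote the shifted triple again by $(S_1,Z,S_2)$. We now have $S_j+iJ>0$ and $\mathcal Q\geq\eta|a-b|^2$. Observe that
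$$\phi_{S_j}(a,b)=-\tfrac12a^TS_ja+\bar b^T(S_j+iJ)a-\tfrac12\bar b^TS_j\bar b.$$
Thus $e^{\phi_{S_j}}$ is the reproducing kernel of the Bargmann space $\mathcal F_j$ of entire functions in $L^2(\mu_j)$, where $d\mu_j$ is a suitable constant times $e^{-\phi_{S_j}(a,a)}da$.

By (4.1),
$$\big|e^{\phi_Z(a,b)}\big|\leq e^{\phi_{S_1}(a,a)/2}\,e^{\phi_{S_2}(b,b)/2}\,e^{-\eta|a-b|^2/2}.$$
The Schur test shows that $(Bf)(a)=\int e^{\phi_Z(a,b)}f(b)\,d\mu_2(b)$ defines a bounded map $\mathcal F_2\to\mathcal F_1$. The same bound puts $\overline{e^{\phi_Z(a,\cdot)}}$ in $\mathcal F_2$. The reproducing property then gives $Be^{\phi_{S_2}(\cdot,b)}=e^{\phi_Z(\cdot,b)}$.

By (2.2), for finite linear combinations $P,R$ of Weyl operators we obtain
$$|\operatorname{tr}(P\rho_ZR^\dagger)|^2\leq\|B\|^2\operatorname{tr}(P\rho_{S_1}P^\dagger)\operatorname{tr}(R\rho_{S_2}R^\dagger).$$
Kaplansky's density theorem extends this to all bounded $P,R$. Operators of rank one then give (4.2) with $\lambda=1/\|B\|$. ∎

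For the next two results, fix an admissible map $F$ and $0<\varepsilon<1$. Put
$$\widetilde F(Z)=F(Z)+\varepsilon(1+\operatorname{tr}Z)I,\qquad F_\varepsilon(Z)=\widetilde F(Z_\varepsilon). \tag{4.3}$$
The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,d',\varepsilon$ and an upper bound for $\|F(I)\|$. By (2.1) and Cauchy's estimates, $\widetilde F$ and its first two derivatives are $O(1)$ on $\mathfrak K_\varepsilon$.

**Lemma 4.3.** *Let $(S_1,Z,S_2)$ be a compatible triple with entries in $\mathfrak K_\varepsilon$, and put $\delta=\operatorname{tr}(S_+-\operatorname{Re}Z)$. The quadratic form $\widetilde{\mathcal Q}$ of its image under $\widetilde F$ satisfies*
$$\widetilde{\mathcal Q}(k,h,s)\asymp\delta|k|^2+|h|^2+|s|^2.$$

*Proof.* Let $\mathcal Q$ and $\mathcal Q_F$ be the forms of the triple and of its image under $F$. Both are nonnegative. Let $(e_l)$ be the standard basis of $\mathbb R^{2d}$. Since $e_l^TJe_l=0$,
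$$\widetilde{\mathcal Q}(k,h,s)=\mathcal Q_F(k,h,s)+\varepsilon(|h|^2+|s|^2)+\varepsilon\sum_{j=1}^{2d'}\sum_{l=1}^{2d}\mathcal Q(k_je_l,h_je_l,s_je_l).$$
Therefore
$$\widetilde{\mathcal Q}(k,h,s)\geq\varepsilon(|h|^2+|s|^2),\qquad \widetilde{\mathcal Q}(k,0,0)\geq\varepsilon\delta|k|^2.$$
Also $\widetilde{\mathcal Q}(0,h,s)\lesssim|h|^2+|s|^2$. The square root of $\widetilde{\mathcal Q}$ is a seminorm, so
$$\varepsilon\delta|k|^2\leq2\widetilde{\mathcal Q}(k,h,s)+2\widetilde{\mathcal Q}(0,h,s)\lesssim\widetilde{\mathcal Q}(k,h,s).$$
This proves the lower bound.

For the upper bound it suffices to show that $\widetilde{\mathcal Q}(k,0,0)\lesssim\delta|k|^2$. Put $\Delta=S_+-\operatorname{Re}Z$. Positivity of $\mathbb M$ gives
$$\|\Delta\|\leq\delta\lesssim1,\qquad\|S_-\|^2+\|\operatorname{Im}Z\|^2\lesssim\delta.$$
Expand $\widetilde F$ about $S_+$ at the points $S_+\pm S_-$ and $Z=S_+-\Delta+i\operatorname{Im}Z$. The derivative at $S_+$ sends real matrices to real matrices. Hence
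$$\tfrac12\big(\widetilde F(S_1)+\widetilde F(S_2)\big)-\operatorname{Re}\widetilde F(Z)=\widetilde F'(S_+)[\Delta]+O(\delta)=O(\delta).$$
The left side is the matrix of the form $k\mapsto\widetilde{\mathcal Q}(k,0,0)$. ∎

**Proposition 4.4.** *The map $F_\varepsilon$ is realizable, with a number of copies depending only on $d,d',\varepsilon$ and an upper bound for $\|F(I)\|$.*

*Proof.* By Theorem 3.5 and Lemma 3.4, it suffices to prove that $e^L$ is positive for large $n$, where
$$L\big((v,a),(v',b)\big)=-\tfrac n2\operatorname{tr}\log(I-v\bar v')+\phi_{F_\varepsilon(Z(v,v'))}(a,b).$$
We verify hypotheses (a)–(c) of Theorem A.1 with a constant independent of $n$.

Fix $p=(v,a)$ and let $p'=(v',b)$ vary. Put
$$(S_1,Z,S_2)=\big(Z(v,v)_\varepsilon,\ Z(v,v')_\varepsilon,\ Z(v',v')_\varepsilon\big).$$
Let $\psi_1=(\tau\otimes I)\Omega_v$ and $\psi_2=(\tau\otimes I)\Omega_{v'}$. The block operator $[\operatorname{tr}_2|\psi_i\rangle\langle\psi_j|]$ is positive. By (2.3) and (2.5), the triple is dominated, hence compatible.

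We apply (4.1) and Lemma 4.3, using $k=2\operatorname{Im}a+h$ and $\delta\lesssim1$. The function $D=L(p,p)+L(p',p')-2\operatorname{Re}L(p,p')$ satisfies
$$D=nD_0+\widetilde{\mathcal Q},\qquad\widetilde{\mathcal Q}\asymp\delta|\operatorname{Im}a|^2+|b-a|^2, \tag{4.4}$$
where
$$D_0=-\log\frac{|\langle\Omega_{v'}|\Omega_v\rangle|^2}{\|\Omega_v\|^2\|\Omega_{v'}\|^2}.$$

**Step 1: Coordinates centered at $v$.** Choose Bogoliubov unitaries $U_0,U_1$ that send $\Omega_v$ and $\psi_1$, respectively, into $\mathbb C\Omega_0$. Define $y,w\in\mathfrak D$ by
$$U_0\Omega_{v'}\in\mathbb C\Omega_y,\qquad U_1\psi_2\in\mathbb C\Omega_w.$$
The map $v'\mapsto y$ is an automorphism of $\mathfrak D$. The map $y\mapsto w$ is a holomorphic self-map of $\mathfrak D$ fixing $0$, so $\|w\|\leq\|y\|$.

By Section 2.2, the latter map is linear fractional, with a symplectic coefficient matrix and a denominator invertible on $\mathfrak D$. Since it fixes $0$, we have $\beta=0$ and $\omega=(\alpha^T)^{-1}$. Thus
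$$w=\alpha u\alpha^T,\qquad u=y(I-Ry)^{-1},$$
where $R=-\alpha^T\gamma$ is symmetric. Moreover $\|R\|\leq1$, because otherwise $I-Ry$ would be singular at $y=\bar R/\|R\|^2\in\mathfrak D$.

The symmetric matrix $u$ is a global holomorphic coordinate, with
$$y=u(I+Ru)^{-1},\qquad(I+Ru)^{-1}=I-Ry.$$
Put $\theta=1-\|y\|$. Then $\theta\|u\|_2\leq\|y\|_2\leq2\|u\|_2$. Since $D_0=-\frac12\log\det(I-y\bar y)$, we obtain
$$e^{-2D_0}\leq2\theta,\qquad\tfrac12\theta^2\|u\|_2^2\leq D_0\leq2\theta^{-1}\|u\|_2^2. \tag{4.5}$$

**Step 2: Estimating $\delta$.** There is a real linear map $E:\mathbb R^{2d}\to\mathbb C^{2d}$, independent of $p'$, such that $U_1(W(z)\otimes I)U_1^\dagger=W(Ez)$. Let $T\zeta=w\bar\zeta$. By (2.4) and the covariance formula preceding it,
$$S_1=E^TE,\qquad\operatorname{Re}Z=E^T(I+T)E,\qquad S_2=E^T(I+T)(I-T)^{-1}E,$$
where $E^T$ is the real adjoint. Hence $S_+-\operatorname{Re}Z=E^TT^2(I-T)^{-1}E$. As $\|T\|\leq1-\theta$,
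$$\tfrac12\ell(u)\leq\delta\leq\theta^{-1}\ell(u),\qquad\ell(u)=\sum_l\big|\alpha u\alpha^T\,\overline{Ee_l}\big|^2. \tag{4.6}$$
Here $\ell$ is a positive semidefinite Hermitian form in $u$.

**Step 3: Checking the hypotheses.** Choose complex linear coordinates $x$ for the pair $(u,b-a)$ so that
$$|x|^2=n\|u\|_2^2+|\operatorname{Im}a|^2\ell(u)+|b-a|^2.$$
Equations (4.4)–(4.6) give
$$\theta^{-1}\leq2e^{2D/n},\qquad\theta^2|x|^2\lesssim D\lesssim\theta^{-1}|x|^2,$$
uniformly in $p$ and $n$. These are (a) and (b).

For (c), suppose $|x'-x|\leq\sqrt n\,\theta/16$. The corresponding matrices satisfy $\|u'-u\|\leq\theta/16$. Since $\|(I+Ru)^{-1}\|\leq2$, the matrix $I+Ru'$ has an inverse of norm at most $4$. The symmetric matrix $y'=u'(I+Ru')^{-1}$ satisfies
$$y'-y=(I+u'R)^{-1}(u'-u)(I+Ru)^{-1},$$
so $\|y'-y\|\leq\theta/2$. Thus $x'$ belongs to the coordinate domain, and $1-\|y'\|\geq\theta/2$. This proves (c), and Theorem A.1 applies. ∎

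The main theorem follows from these results.

**Theorem 4.5.** *For a map $F:\mathscr{CM}(d)\to\mathscr{CM}(d')$, the following are equivalent:*

*(i) $F$ is a pointwise limit of realizable maps.*

*(ii) $F$ is admissible.*

*(iii) $F$ is continuous, and for every $0<\varepsilon<1$ the map*
$$F_\varepsilon(S)=F(S_\varepsilon)+\varepsilon(1+\operatorname{tr}S_\varepsilon)I,\qquad S_\varepsilon=(S+\varepsilon I)(I+\varepsilon S)^{-1},$$
*is realizable.*

*Proof.* (i)⇒(ii). Suppose first that $F$ is realizable. It extends holomorphically by Proposition 3.2. Lemma 3.4 and the identity theorem give a channel with $\Phi(\rho_Z^{\otimes n})=\rho_{F(Z)}$ on $\mathfrak H_d$.

If a block operator $[\sigma_{ij}]$ is positive, so is $[\sigma_{ij}^{\otimes n}]$, which is a compression of its tensor power. Hence $[\Phi(\sigma_{ij}^{\otimes n})]$ is positive too. Thus $F$ preserves dominated triples. Applying Lemma 4.2 and letting $\eta\to0$ shows that it preserves compatible triples.

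Now let realizable maps $F^{(j)}$ converge pointwise to $F$. Their extensions are locally bounded, by (2.1) applied to $z^TF^{(j)}z$ for real $z$. By Montel's theorem and the identity theorem, they converge locally uniformly to a holomorphic extension of $F$ with $\operatorname{Re}F\geq0$. Since $F(I)>0$, the minimum principle gives $\operatorname{Re}F>0$. The inequality $\mathbb M\geq0$ passes to the limit.

(ii)⇒(iii). This is Proposition 4.4.

(iii)⇒(i). As $\varepsilon\to0$, the maps $F_\varepsilon$ converge to $F$ uniformly on compact sets. ∎

**Remark 4.6.** Every admissible map is monotone. Indeed, if $S\leq S'$ are covariance matrices, then $(S',S,S')$ is compatible. The first diagonal block of $\mathbb M$ for its image is $F(S')-F(S)$.

We now work out the condition for the family containing (1.2). Write $\mathbb D$ for the unit disc, and put
$$q(\zeta)=\frac{\zeta-1}{\zeta+1},\qquad q_j(Z)=q\big(\tfrac12(Z_{jj}+Z_{d+j,d+j})\big).$$
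Let $g:\mathbb D^d\to\mathbb D$ be holomorphic and nonnegative on $[0,1)^d$. Define
$$F_g(Z)=\frac{1+g(q_1(Z),\dots,q_d(Z))}{1-g(q_1(Z),\dots,q_d(Z))}\,I_2.$$
The output is a one-mode thermal state whose photon distribution has ratio $g$.

**Corollary 4.7.** *The map $F_g$ is a pointwise limit of realizable maps if and only if*
$$|g(z_1,\dots,z_d)|\leq g(|z_1|,\dots,|z_d|)\qquad\text{on }\mathbb D^d. \tag{4.7}$$

*Proof.* For one mode, $\rho_{\zeta I}=(1-q(\zeta))q(\zeta)^{\hat N}$. So $(\nu_1I,\zeta I,\nu_2I)$ is dominated exactly when $|q(\zeta)|^2\leq q(\nu_1)q(\nu_2)$. By Lemma 4.2, the same inequality describes compatibility.

Compatibility is preserved by restriction to one mode. It is then preserved by the averaging $A\mapsto\frac12(A+J^TAJ)=\frac12(\operatorname{tr}A)I_2$. It is also preserved by direct sums. Consequently $F_g$ is admissible exactly when
$$|g(z)|^2\leq g(x)g(x')$$
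for all $x,x'\in[0,1)^d$ and all $z$ with $|z_j|^2\leq x_jx_j'$.

Taking $x_j=x_j'=|z_j|$ gives (4.7). Conversely, (4.7) makes $g(x)$ the maximum of $|g|$ on the closed polydisc of radii $x$. The required inequality is then Hadamard's logarithmic convexity of the maximum modulus. ∎

**Example 4.8.** *An admissible map need not be realizable.* Take $d=2$ and $g=(1+p)/12$, where
$$p(z)=z_1^4+4z_1^3z_2-z_1^2z_2^2+4z_1z_2^3+z_2^4.$$
This polynomial comes from a family studied in [DV04]. It is nonnegative on the positive quadrant, and the coefficients of $p^2$ are $1,8,14,0,35,0,14,8,1$. Hence $|p(z)|\leq p(|z_1|,|z_2|)$, and $F_g$ is admissible.

Suppose that (3.1) holds for $F_g$ and some $n$. Apply $\Phi$ to copies of the product of two thermal states with ratios $x_1,x_2$. The probability of finding $r$ photons in the output is $(1-g(x))g(x)^r$. Expanding the input in the number basis shows that
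$$\frac{(11-p(x))(1+p(x))^r}{(1-x_1)^n(1-x_2)^n}$$
has nonnegative Taylor coefficients. But its coefficient of $x_1^2x_2^2$ is
$$11\binom{n+1}{2}^2-(11r-1),$$
which is negative for large $r$. This is a contradiction.

## 5. Conclusion

Up to closure, the covariance maps of Gaussian channels on several copies are the holomorphic maps preserving $\mathbb M\geq0$. We finish with the consequence for Parthasarathy's question [Par15, p. 438].

He asked whether a map $S\mapsto X^TSX+Y$ with $Y\ge0$ must be induced by a channel whenever it preserves covariance matrices. The counterexample of [DJS25, Section 5] is
$$X=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad Y=I.$$
The argument there uses the fact that a one-copy channel preserving Gaussian states is a Gaussian channel. This fails for several copies, but the obstruction remains.

**Corollary 5.1.** *Let $X,Y\in M_{2d}(\mathbb R)$, and suppose that $F(S)=X^TSX+Y$ maps $\mathscr{CM}(d)$ into itself. Then the following are equivalent:*

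*(i) $F$ is realizable with one copy.*

*(ii) $F$ is a pointwise limit of realizable maps.*

*(iii) $Y+i(J-X^TJX)\geq0$.*

*Proof.* The implication (iii)⇒(i) is the existence theorem for Gaussian channels [DJS25, Section 3], and (i)⇒(ii) is immediate. Assume (ii), so that $F$ is admissible.

If $X^TJX=0$, the range of $X$ is isotropic. Squeezing then gives covariance matrices with $X^TSX\to0$. Thus $Y+iJ\geq0$, which is (iii).

Suppose that $X^TJX\neq0$. For every compatible triple with form $\mathcal Q$, admissibility gives
$$\mathcal Q(Xk,Xh,Xs)+(h-is)^\dagger\big(Y+i(J-X^TJX)\big)(h-is)\geq0. \tag{5.1}$$
The pairs $(h,s)$ with $(Xh)^TJXs\neq0$ are dense. It suffices to make the first term of (5.1) vanish for each such pair.

The vectors $Xh,Xs$ span a symplectic plane inside the range of $X$. Symplectic changes of basis preserve compatibility, so we may take this plane to be the first mode. Let $T=\operatorname{diag}(\frac12,-\frac12)$ on that mode and $T=0$ on the others. Then $TJ=-JT$, and the triple
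$$\big(I,\ I+T+iTJ,\ (I+T)(I-T)^{-1}\big)$$
has the form
$$\mathcal Q(k',h',s')=\big|(I-T)^{-1/2}\big(Tk'+h'+(I-T)Js'\big)\big|^2.$$
It is therefore compatible. Since $T$ is invertible on the plane, we can choose $k$ with $\mathcal Q(Xk,Xh,Xs)=0$. This proves (iii). ∎

Two matters remain open. Our proof gives no useful numerical bound on the number of copies needed for $F_\varepsilon$. Also, to decide whether a given admissible map is itself realizable, our only general test is the kernel criterion of Theorem 3.5.

## Appendix A. A Positivity Theorem for Hermitian Kernels

The function $D$ below is Calabi's diastasis. Comparing a kernel with a reproducing kernel is the strategy behind [CD99]; see also [TT16]. The use of a local reproducing formula follows [BBS08]. We give a complete proof because the application needs uniform estimates on a noncompact manifold.

**Theorem A.1.** *Let $M$ be a complex manifold of dimension $N$. Let $L(p,p')$ be holomorphic in $(p,\bar p')$, with $L(p',p)=\overline{L(p,p')}$, and put*
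$$D(p,p')=L(p,p)+L(p',p')-2\operatorname{Re}L(p,p').$$
*Let $C,n\geq1$. Suppose that for each $p\in M$ there are a biholomorphism of $M$ onto a domain $U\subseteq\mathbb C^N$ sending $p$ to $0$, and a function $\theta:U\to(0,1]$ with $\theta(0)=1$, such that the following hold. Writing $D(x)=D(p,x)$, for every $x\in U$:*

*(a) $\theta(x)^{-1}\leq2e^{2D(x)/n}$.*

*(b) $C^{-1}\theta(x)^2|x|^2\leq D(x)\leq C\theta(x)^{-1}|x|^2$.*

*(c) The ball of radius $\sqrt n\,\theta(x)/16$ about $x$ lies in $U$, and $\theta\geq\theta(x)/2$ on this ball.*

*There is a number $n_0$, depending only on $N$ and $C$, such that $e^L$ is a positive kernel whenever $n\geq n_0$.*

*Proof.* All implicit constants in this proof depend only on $N$ and $C$. We use Carathéodory's inequality: if $f(\lambda)=\sum f_j\lambda^j$ has $\operatorname{Re}f\leq A$ on $\mathbb D$, then $|f_j|\leq2(A-\operatorname{Re}f_0)$ for $j\geq1$.

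Work in the coordinates attached to $p$, and put
$$P(x,x')=L(x,x')-L(x,0)-L(0,x')+L(0,0).$$
By (b), $D$ is nonnegative on $M\times M$. Therefore $P(x,x)=D(x)$ and
$$2\operatorname{Re}P(x,x')=D(x)+D(x')-D(x,x')\leq D(x)+D(x'). \tag{A.1}$$

Let $H_x$ be the complex Hessian of $D(x)$, which is also that of $L(x,x)$. Conditions (b) and (c) give $(4C)^{-1}I\leq H_0\leq2CI$. The measure $d\mu=\pi^{-N}\det H_x\,dx$ does not depend on the coordinates. Since every point is the center of a chart, $\mu$ has a continuous positive density.

**Step 1: Near $p$, the kernel is almost Gaussian.** Put $r=\sqrt n/16$, and let $|x|,|x'|\leq R\leq r/2$. The function
$$f(\lambda)=P(\lambda rx/R,\ \bar\lambda rx'/R)$$
is holomorphic on $\mathbb D$. By (A.1), (b) and (c), we have $\operatorname{Re}f\leq2Cr^2$. Its coefficients $f_0,f_1$ vanish, and $f_2=(r/R)^2H_0(x,x')$. Evaluating at $\lambda=R/r$ gives
$$|P(x,x')-H_0(x,x')|\leq8CR^3/r.$$
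Together with Cauchy's estimates, this shows that
$$D(x)-H_0(x,x)\to0,\qquad H_x-H_0\to0\qquad(n\to\infty), \tag{A.2}$$
uniformly on each fixed ball. The rate depends only on $N$, $C$ and the radius.

**Step 2: The tails are uniformly small.** Let $x\in U$, let $e$ be a unit vector, and put $\varrho=\theta(x)/16$. The function
$$f(\lambda)=P(x+\lambda\varrho e,\ x+\bar\lambda\varrho e)$$
has $f(0)\geq0$ and $\operatorname{Re}f\leq2C\theta(x)^{-1}(1+|x|)^2$ on $\mathbb D$. The average of its second coefficients for $e$ and for $ie$ is $\varrho^2H_x(e,e)$. Hence
$$\|H_x\|\lesssim\theta(x)^{-3}(1+|x|)^2.$$

Let $j\geq1$. On $\{D\leq j\}$, conditions (a) and (b) now give
$$|x|\lesssim\sqrt j\,e^{2j/n},\qquad\|H_x\|\lesssim je^{10j/n}. \tag{A.3}$$
Thus $\mu\{D\leq j\}\lesssim j^{2N}e^{14Nj/n}$. For $n\geq56N$, summing over the sets $\{j<D\leq j+1\}$ yields
$$\int e^{-D/2}d\mu\leq C_1,\qquad\int_{\{D>j\}}e^{-D/2}d\mu\leq\eta_j. \tag{A.4}$$
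Here $C_1$ and the sequence $\eta_j\to0$ depend only on $N$ and $C$.

**Step 3: A reproducing measure.** Fix $j$, and let $E=\{H_0(x,x)\leq j+1\}$. For large $n$, condition (c) gives $E\subset U$, while (A.2) and (A.3) give $\{D\leq j\}\subset E$. Put
$$d\nu_p=\gamma_j^{-1}\pi^{-N}\det H_0\;e^{-H_0(x,x)}1_E(x)\,dx,\qquad\gamma_j=\pi^{-N}\int_{|x|^2\leq j+1}e^{-|x|^2}dx.$$
This is a probability measure invariant under $x\mapsto e^{i\varphi}x$. The mean value property gives $\int f\,d\nu_p=f(p)$ for every holomorphic function $f$ on $M$.

Write $d\nu_p=\chi_pe^{-D}d\mu$. Outside $E$ we have $\chi_p=0$. On $E$, (A.2) shows that $\chi_p\to\gamma_j^{-1}$ uniformly as $n\to\infty$. Moreover $\gamma_j\to1$ as $j\to\infty$. By (A.4), we can therefore choose first $j$ and then $n_0$ so that, for $n\geq n_0$ and every $p$,
$$|1-\chi_p|\leq1,\qquad\int|1-\chi_p|\,e^{-D/2}d\mu\leq\frac1{2C_1}. \tag{A.5}$$

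**Step 4: Positivity.** Put
$$\kappa(p,p')=\exp\big(L(p,p')-\tfrac12L(p,p)-\tfrac12L(p',p')\big),$$
so that $|\kappa|=e^{-D/2}$. By (A.4) and the Schur test, $\kappa$ is the kernel of a bounded self-adjoint operator $\mathsf T$ on $L^2(\mu)$.

Let $\mathcal B$ be the closed subspace of those $g\in L^2(\mu)$ for which $g(p)e^{L(p,p)/2}$ is holomorphic. The operator $\mathsf T$ maps compactly supported functions into $\mathcal B$. Hence its range lies in $\mathcal B$, and it vanishes on $\mathcal B^\perp$.

For $g\in\mathcal B$, the function $p'\mapsto g(p')/\kappa(p',p)$ is holomorphic. Integrating it against $\nu_p$ gives
$$g(p)=\int\kappa(p,p')\chi_p(p')g(p')\,d\mu(p').$$
By (A.5) and the Cauchy–Schwarz inequality,
$$|\mathsf Tg(p)-g(p)|^2\leq\frac1{2C_1}\int|\kappa(p,p')|\,|g(p')|^2d\mu(p').$$
Integration in $p$ gives $\|\mathsf Tg-g\|^2\leq\frac12\|g\|^2$. Thus $\mathsf T\geq0$ on $\mathcal B$, and therefore on $L^2(\mu)$. Since $\kappa$ is continuous and $\mu$ has full support, $\kappa$ is a positive kernel. So is $e^L$. ∎
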